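\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A Single Compactness Argument for\\ Optimal Control in Transport Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
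A population in a bounded domain interacts with itself and with a measure of control agents of variable mass, through kernels that are Lipschitz in space. Bongini and Buttazzo proved that a lower semicontinuous cost attains its minimum over controls of bounded mass and speed. We give a short proof of their theorem. Measures live on the closure of the domain and, as in the original, the population is assumed not to leave it; we need this for one control only. The proof adds a time delay to the unknowns. The solutions for all controls and delays form one compact set, and for positive delay a solution is built step by step. Admissible pairs and minimizers then come from the same passage to the limit. No particle approximation, fixed point argument, stability estimate or uniqueness theorem for the nonlocal equation is needed.
\end{abstract}

\section{Introduction}\label{intro}

Let $\rho(t)$ be the distribution of a population whose members react to each other through a kernel $K$, and to a distribution $\nu(t)$ of control agents through a kernel $H$. Conservation of mass gives the \emph{state equation}
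\begin{equation}\label{state}
\frac{\partial\rho}{\partial t}+\dive_x(v\rho)=0,\qquad v=K*\rho+H*\nu,\qquad\rho(0)=\rho_0 .
\end{equation}
The motion takes place in a bounded domain $\Omega\subset\R^d$ with outer normal $n$, and the walls are modeled by the condition
\begin{equation}\label{bc}
v(t,x)\cdot n(x)=0\qquad\text{for a.e. $t$ and all }x\in\partial\Omega .
\end{equation}
One may think of a crowd guided by stewards, whose positions and number are chosen so as to minimize a cost $\J(\nu,\rho)$.

The main theorem of Bongini and Buttazzo \cite[Theorem 4.3]{BB} says that an optimal choice exists when the kernels are Lipschitz in space, the controls have bounded mass and speed, and $\J$ is lower semicontinuous and bounded below. Their argument has two parts. First, equation \eqref{state} is solved through a system of $N$ particles, a Wasserstein estimate for the convolution, a mean-field limit, and the uniqueness theorem of \cite{CCR}. Then compactness and the passage to the limit are worked out again for a minimizing sequence.

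The same division is found in later work on related problems: see \cite{BPTT,SDL} for finitely many control agents, \cite{FKR} for kernels with a jump, and \cite{AMS} for dynamics with noise. The shortest version of the first part known to us replaces the particles by a Picard iteration along characteristics \cite{Dob,Golse,CLM}. This still leaves two convergence proofs, the first of which rests on a Lipschitz estimate for the dependence of the velocity on the population.

Here one convergence proof does both jobs. We let the population react to its configuration at time $t-h$, and regard the delay $h\ge0$ as an unknown alongside $\nu$ and $\rho$. The theorem follows from two facts:
\begin{itemize}
\item the triples $(h,\nu,\rho)$ solving the delayed equation form a compact set;
\item for $h>0$ the velocity is known in advance, so the delayed equation has a solution for every control.
\end{itemize}
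The section $h=0$ of this set is therefore compact and contains a state for every control. Including $h$ adds one line to the compactness proof, which is needed in any case. No error term is estimated, and no bound on the distance between two solutions is needed.

The use of the direct method on pairs $(\nu,\rho)$ is taken from \cite{BB}. Approximation by a delay is Tonelli's device \cite{Ton}; see also \cite[Chapter 1]{Fil}. It was adapted to measures by Bonnet-Weill and Frankowska \cite{BF}, the work closest to ours in method. They prove existence for continuity inclusions (Theorem 3.2 there) and, separately, compactness of solution sets (Theorem 4.5). Our contribution is to put the delay and the control in one compact set, which removes the first part of the proof in \cite{BB}. No result of these papers is used below.

Two conventions of \cite{BB} have to be made explicit. Measures must be allowed to charge $\partial\Omega$, as the compactness statements there require. Moreover, \cite{BB} assumes throughout that \eqref{bc} holds and keeps the population in $\Omega$. We use this only for one control, and only to know that an admissible pair exists. Remark \ref{rem:necessary} shows that neither convention can simply be dropped.

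Section \ref{sec:prel} fixes the setting, Section \ref{sec:delay} proves the two facts, and Section \ref{sec:var} deduces the theorem. The Appendix proves that \eqref{bc} confines the population, which is stated without proof in \cite[Remark 2.1]{BB}.

\section{Preliminaries}\label{sec:prel}

\subsection{The spaces of measures}

For a compact set $D\subset\R^d$, let $\PP(D)$ be the set of probability measures on $D$, and $\M_M(D)$ the set of positive measures of mass at most $M$. Both are compact and metrizable for the weak* topology, in duality with $C(D)$. On $\PP(D)$ this topology is induced by the Wasserstein distance (see \cite[Chapter 7]{Vil})
$$\W_1(\mu,\mu')=\sup\Big\{\int\varphi\,d(\mu-\mu')\ :\ \varphi\in C^1(\R^d),\ |\nabla\varphi|\le1\Big\}.$$
On $\M_M(D)$ we fix any metric that induces it. Spaces of curves carry the uniform distance, and $\Lip_L([0,T];E)$ is the set of $L$-Lipschitz curves in $E$. By the Ascoli--Arzel\`a theorem, an equicontinuous sequence of curves in a compact metric space has a uniformly convergent subsequence. We write $B_r$ for the closed ball of radius $r$ about the origin, and $f_\#\mu$ for the image of $\mu$ under $f$.

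\subsection{The model}

Fix $T,M,L'>0$, a bounded open set $\Omega\subset\R^d$, and $\rho_0\in\PP(\Ob)$. The set of \emph{controls} is
$$\U=\Lip_{L'}\big([0,T];\M_M(\Ob)\big).$$

\begin{definition}
For an integrable $\ell:[0,T]\to[0,\infty)$, the class $\Adm_\ell$ consists of the maps $g:[0,T]\times\R^d\to\R^d$ that are measurable in $t$ and satisfy
$$|g(t,x)-g(t,y)|\le\ell(t)|x-y|,\qquad|g(t,x)|\le\ell(t)(1+|x|).$$
\end{definition}

By the Cauchy--Lipschitz theorem in $\R^d$, every such $g$ has a \emph{flow}: a unique continuous map $X$ with $X(t,x)=x+\int_0^tg(s,X(s,x))\,ds$. From now on $K,H\in\Adm_\ell$ are fixed.

\begin{definition}\label{def:sol}
A curve $\rho\in C([0,T];\PP(D))$, with $D\subset\R^d$ compact, is \emph{transported by} a field $v$ if, for all $t\in[0,T]$ and $\varphi\in C^1(\R^d)$,
\begin{equation}\label{weak}
\int\varphi\,d\rho(t)=\int\varphi\,d\rho_0+\int_0^t\!\!\int\nabla\varphi(x)\cdot v(s,x)\,d\rho(s,x)\,ds .
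\end{equation}
It is a \emph{state} of the control $\nu$ if this holds with $v=K*\rho+H*\nu$.
\end{definition}

For $D=\Ob$ this is the integrated form of \cite[Definition 2.2]{BB}, which uses test functions $\phi(t,x)$ smooth up to the boundary. Indeed, the choice $\phi=\psi(t)\varphi(x)$ and continuity in time give \eqref{weak}. Conversely, integrating \eqref{weak} by parts in time gives the space-time identity, with its terms at $t=0$ and $t=T$, for such products. It extends to all $\phi$ because polynomials are $C^1$-dense on compact sets.

\section{The class of delayed velocity fields}\label{sec:delay}

Given $h\in[0,T]$, a control $\nu$, and a continuous curve $\rho$ of probability measures on a compact set, put
\begin{equation}\label{vh}
v_h(t,x)=\int K(t,x-y)\,d\rho\big((t-h)^+,y\big)+\int H(t,x-y)\,d\nu(t,y).
\end{equation}
Thus $v_0$ is the velocity in \eqref{state}. The field $v_h$ is measurable in $t$. Set $m=(1+M)\ell$. If the two measures in \eqref{vh} are carried by $B_r$, then
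\begin{equation}\label{bounds}
|v_h(t,x)-v_h(t,x')|\le m(t)|x-x'|,\qquad|v_h(t,x)|\le m(t)(1+|x|+r).
\end{equation}
Choose $r_0$ with $\Ob\subset B_{r_0}$, define $R$ by $1+2R=(1+2r_0)\exp(2\|m\|_{L^1})$, and let
$$Z=\big\{(h,\nu,\rho)\in[0,T]\times\U\times C([0,T];\PP(B_R))\ :\ \rho\text{ is transported by }v_h\big\}.$$

\begin{lemma}\label{le:compact}
The set $Z$ is compact.
\end{lemma}

\begin{proof}
By \eqref{weak} and \eqref{bounds}, every triple in $Z$ satisfies
\begin{equation}\label{modulus}
\W_1(\rho(s),\rho(t))\le(1+2R)\int_s^tm(\tau)\,d\tau\qquad(s\le t).
\end{equation}
By the Ascoli--Arzel\`a theorem, any sequence in $Z$ therefore has a subsequence $(h_k,\nu_k,\rho_k)$ converging to some $(h,\nu,\rho)$ in $[0,T]\times\U\times C([0,T];\PP(B_R))$. Call $w_k$ and $w$ the fields \eqref{vh} of these triples.

Fix $s$. We have $\nu_k(s)\to\nu(s)$ and, by uniform convergence, $\rho_k((s-h_k)^+)\to\rho((s-h)^+)$. Hence $w_k(s,\cdot)\to w(s,\cdot)$ pointwise. These maps are all $m(s)$-Lipschitz, so the convergence is uniform on $B_R$. Since $\rho_k(s)\to\rho(s)$, for every $\varphi\in C^1(\R^d)$ we get
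$$\int\nabla\varphi\cdot w_k(s,\cdot)\,d\rho_k(s)\longrightarrow\int\nabla\varphi\cdot w(s,\cdot)\,d\rho(s).$$
These integrals are bounded in modulus by $(1+2R)\,m(s)\max_{B_R}|\nabla\varphi|$. By dominated convergence \eqref{weak} passes to the limit, and $(h,\nu,\rho)\in Z$.
\end{proof}

\begin{lemma}\label{le:steps}
For every $h\in(0,T]$ and $\nu\in\U$ there is $\rho$ with $(h,\nu,\rho)\in Z$.
\end{lemma}

\begin{proof}
Start from $\rho(0)=\rho_0$. Once $\rho$ is known on $[0,jh]$, formula \eqref{vh} gives $v_h$ on $[0,(j+1)h]\cap[0,T]$. By \eqref{bounds} this field has a flow $X$, and $\rho(t)=X(t,\cdot)_\#\rho_0$ extends $\rho$ to the longer interval, continuously and with bounded supports. Finitely many steps reach $T$. Integrating the chain rule
$$\varphi(X(t,x))=\varphi(x)+\int_0^t\nabla\varphi(X(s,x))\cdot v_h(s,X(s,x))\,ds$$
against $\rho_0$ gives \eqref{weak}.

It remains to locate the supports. Let $r(t)=\max\{|X(s,x)|:s\le t,\ |x|\le r_0\}$. Both measures in \eqref{vh} are carried by $B_{r(t)}$, so \eqref{bounds} gives
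$$r(t)\le r_0+\int_0^tm(s)\big(1+2r(s)\big)\,ds .$$
Gronwall's lemma, applied to $1+2r$, yields $r(T)\le R$.
\end{proof}

\section{The variational problem}\label{sec:var}

As in \cite{BB}, we now take $\ell\in L^\infty(0,T)$ and let $L$ be a common Lipschitz constant of all states with values in $\PP(\Ob)$. By \eqref{modulus}, the number $(1+2R)\|m\|_{L^\infty}$ is one. Set
$$\X=\U\times\Lip_L\big([0,T];\PP(\Ob)\big),\qquad A=\{(\nu,\rho)\in\X:\rho\text{ is a state of }\nu\}.$$
On the cost $\J:\X\to\R\cup\{+\infty\}$ we make one assumption.
\begin{description}
\item[(J)] If $(\nu_k,\rho_k)$ and $(\nu,\rho)$ belong to $\X$, and $(\nu_k(t),\rho_k(t))\to(\nu(t),\rho(t))$ weakly* for every $t$, then $\J(\nu,\rho)\le\liminf_k\J(\nu_k,\rho_k)$.
\end{description}
This is (J2) of \cite{BB}. The lower bound (J1) assumed there is not needed.

\begin{problem}\label{prob}
Find a pair in $A$ that minimizes $\J$ over $A$.
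\end{problem}

In \cite{BB} the theorem is proved in the form ``$\J+\chi_A$ has a minimum on $\X$'', where $\chi_A$ is $0$ on $A$ and $+\infty$ elsewhere. The statement below contains that form, together with the existence of admissible pairs.

\begin{theorem}\label{main}
Let $\Omega$ be bounded and open, $\rho_0\in\PP(\Ob)$ and $K,H\in\Adm_\ell$, with $\ell$ and $L$ as above, and let $\J$ satisfy {\rm(J)}. Then every control has a state in $\R^d$, and $\J+\chi_A$ attains its minimum on $\X$. Problem \ref{prob} has a solution whenever $A\ne\emptyset$. This is the case under either of the following conditions:
\begin{itemize}
\item[\rm(a)] for some control, all states take values in $\PP(\Ob)$;
\item[\rm(b)] $\Omega$ is of class $C^2$, $\rho_0(\Omega)=1$, and for some control the velocities of all states satisfy \eqref{bc}.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\nu\in\U$. The set of delays $h$ such that $(h,\nu,\rho)\in Z$ for some $\rho$ is compact by Lemma \ref{le:compact}, and contains $(0,T]$ by Lemma \ref{le:steps}. It therefore contains $0$, which means that $\nu$ has a state. Hence (a) implies $A\ne\emptyset$. By Lemma \ref{le:wall}, (b) implies (a).

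The set $\{0\}\times A$ is cut out of $Z$ by the closed conditions $h=0$ and $\rho\in\Lip_L([0,T];\PP(\Ob))$, so $A$ is compact. If $A\neq\emptyset$, a minimizing sequence thus has a subsequence converging uniformly to a pair in $A$. By (J), this pair minimizes $\J$ on $A$, and hence $\J+\chi_A$ on $\X$. If $A=\emptyset$, then $\J+\chi_A$ is identically $+\infty$.
\end{proof}

\begin{remark}
One may prefer to impose \eqref{bc} as a further constraint in Problem \ref{prob}. In the proof of Lemma \ref{le:compact} the velocities converge at every point, so the pairs satisfying \eqref{bc} form a closed subset of $A$. This subset is nonempty under (b), and $\J$ has a minimum on it whenever it is nonempty.
\end{remark}

\begin{remark}\label{rem:necessary}
Without a confinement assumption, $A$ may be empty. Let $H=0$, let $K$ be a constant unit vector, and let $T>\diam\Omega$. The barycenter of any state moves in a straight line at unit speed, so no state stays in $\Ob$.

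The closure of $\Omega$ is also needed. Take $\Omega=(-1,1)$, $T=1/2$, $M=1$, $K=0$, $H(t,z)=z$ and $\rho_0=\delta_0$. Let $\J=-b(T)$, where $b(t)=\int x\,d\rho(t,x)$. If all measures are carried by the open interval, then
$$b'(t)=\int(b(t)-y)\,d\nu(t,y)<b(t)+1,$$
so $b(T)<e^T-1$. The constant control $\delta_y$ has the state $\delta_{-y(e^t-1)}$, which stays in $\Omega$, and $b(T)\to e^T-1$ as $y\downarrow-1$. Thus the infimum over measures on the open interval is not attained.
\end{remark}

\section{Concluding remarks}

Boundedness of $\ell$ served only to match the class of Lipschitz states in \cite{BB}. For $\ell\in L^1(0,T)$, Theorem \ref{main} and its proof hold with $C([0,T];\PP(\Ob))$ in place of $\Lip_L([0,T];\PP(\Ob))$.

We have not reproved the uniqueness assertion of \cite[Theorem 3.3]{BB}, because the existence of minimizers does not depend on it. The proof uses only that the velocity is measurable in time, satisfies \eqref{bounds}, and depends weakly* continuously on the two measures when their supports lie in a fixed ball. These properties do not imply uniqueness. In dimension one, the velocity $|\int y\,d\rho(t,y)|^{1/2}$ has all three, and both $\delta_0$ and $\delta_{t^2/4}$ are solutions starting from $\delta_0$. The argument thus applies even where no contraction or stability estimate can hold.

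\appendix

\section{The boundary condition}

The following lemma is a version for measures of the classical invariance criterion of Nagumo, Bony and Brezis; see \cite{Bre}. It is used only to pass from (b) to (a) in Theorem \ref{main}.

\begin{lemma}\label{le:wall}
Let $\Omega$ be of class $C^2$ and $\rho_0(\Omega)=1$. If the velocity $v$ of a state $\rho$ satisfies \eqref{bc}, then $\rho(t)(\Omega)=1$ for all $t$.
\end{lemma}

\begin{proof}
Let $u(x)=\dist(x,\R^d\setminus\Omega)$ and $S_\varepsilon=\{0<u<\varepsilon\}$. For small $\varepsilon$, the function $u$ is $C^1$ on $S_{2\varepsilon}$ and $\nabla u(x)=-n(p)$, where $p$ is the boundary point nearest to $x$ \cite[Section 14.6]{GT}. By \eqref{bc} and \eqref{bounds}, for a.e.\ $s$ and all $x\in S_\varepsilon$,
$$|\nabla u(x)\cdot v(s,x)|=\big|n(p)\cdot\big(v(s,x)-v(s,p)\big)\big|\le m(s)\,\varepsilon .$$
Take a smooth $\theta:\R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The choice $\varphi=\theta(u/\varepsilon)$ in \eqref{weak} gives
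$$\rho(t)(\Omega)\ge\int\theta(u/\varepsilon)\,d\rho_0-\|\theta'\|_\infty\int_0^Tm(s)\,\rho(s)(S_\varepsilon)\,ds .$$
As $\varepsilon\downarrow0$, the sets $S_\varepsilon$ decrease to the empty set. By dominated convergence, the right-hand side tends to $\rho_0(\Omega)=1$.
\end{proof}

\end{document}
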